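# Inference on Discovered Text Outcomes under Exchangeable Local Shocks, and the Price of Analyst Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model compares a treated corpus with its synthetic control, the difference it reports may reflect a local event rather than the treatment. Splitting the documents does not help, since both folds share the event. I study this problem with one treated cell, assuming exchangeable shocks and a treatment effect that does not depend on them. I construct finite-sample lower confidence bounds that hold simultaneously for all aspects of text, up to a synthetic control imbalance term that is zero when units are exchangeable. The construction mixes the treated corpus with each placebo corpus in turn and sends each mixture to a separate, memoryless session of an arbitrary black box. I then find the limiting power envelope in a Gaussian benchmark with exactly observed distributions, over all valid adaptive protocols whose number of calls is subpolynomial in the number of candidate aspects. Relative to the effect needed to find an aspect, certifying one with power tending to one requires an effect larger by a factor of $\sqrt2$ without memory, at every level $\alpha$, and $\sqrt{\lceil1/\alpha\rceil}$ with memory. No constant factor suffices if the effect may depend arbitrarily on the shock.

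## 1 Introduction

Researchers with text outcomes often do not know in advance what a policy will change. Venugopal (2026) proposes a way to find out in panel data. He builds a synthetic control as a mixture of donor corpora, asks a large language model (LLM) how the treated corpus differs from it, and estimates the effect on the reported *aspect* from held-out documents. The resulting inference needs no model of how the LLM works.[1]

That inference conditions on the distribution of text in each unit-period cell. As Venugopal notes, it does not account for shocks to these distributions. His own application contains one: a police shooting in San Jose produced a temporary surge of hostile public comments. Had it occurred just after treatment, an LLM could have reported it, and the held-out documents would have confirmed it. He supplements his standard errors with placebo studies, but offers them only as diagnostics.

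This leaves a basic question open. With a single treated cell subject to its own shocks, can we establish that treatment affected an aspect which a black box discovered in that cell?

In this paper, I answer the question under assumptions that are standard in placebo inference for pre-specified outcomes: shocks are exchangeable between the treated cell and some placebo cells, and the treatment effect does not depend on them.[2] The answer turns on whether the *analyst*, the person or model that proposes aspects, remembers its earlier inputs.

The first result is a procedure. For each placebo, shuffle its documents together with the treated documents, do the same for the two synthetic controls, and ask a fresh LLM session how the combined corpora differ. Each session sees the treatment effect, but cannot tell which of the two shocks belongs to the treated cell. Theorem 1 converts the answers into finite-sample lower bounds for the effects on all aspects at once, up to the imbalance of the synthetic controls. The researcher can therefore choose the reported aspect freely. If every session returns that aspect, the bound equals the placebo bound that would have applied had it been pre-registered. An analyst with memory can instead be shown a single pool of $\lceil1/\alpha\rceil$ corpora.[3]

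The second result is that these two designs are optimal in a Gaussian benchmark. There the cell distributions are observed exactly, and the analyst searches $M$ candidate aspects unknown to the researcher. A direct comparison finds the affected aspect once its effect exceeds $\sqrt{2\log M}$ shock standard deviations. Theorem 2 gives the exact limiting power available to any valid protocol that makes $M^{o(1)}$ adaptive calls with arbitrary inputs.[4] Its thresholds for power tending to one are as follows.

| Task | Required effect, in shock standard deviations |
|---|---|
| Find the aspect by direct comparison, with no guarantee | $\sqrt{2\log M}$ |
| Certify it, for all memoryless analysts | $\sqrt2\cdot\sqrt{2\log M}$ |
| Certify it, for all analysts with memory | $\sqrt{\lceil1/\alpha\rceil}\cdot\sqrt{2\log M}$ |
| Certify it, when effects may depend arbitrarily on shocks | No constant multiple suffices |

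At the 5% level, the ability to reset the analyst reduces the required squared effect tenfold. This is a statistical advantage that an LLM has over a single human reader.

Section 2 sets up the model. Section 3 constructs the bounds, Section 4 establishes their optimality, and Section 5 concludes. Proofs are in the appendices.

[1] See also Egami et al. (2022), Modarressi, Spiess, and Venugopal (2025), and Wibisono and Wang (2026), who learn outcomes from many independently sampled treated observations.

[2] See Abadie, Diamond, and Hainmueller (2010), Conley and Taber (2011), and Chernozhukov, Wüthrich, and Zhu (2021). Imbens and Viviano (2023) pool a treated unit with placebo units, for a pre-specified outcome.

[3] Choosing an analysis from blinded data before a permutation test is an established idea in clinical trials (Edwards, 1999), and the pooled design adapts it. Posch and Proschan (2012) show that effects on other endpoints can break such blinding. Adding noise before selection underlies randomized selective inference and data fission (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025), whose exact guarantees use a specified noise family. Banerjee (2026) bounds the coverage lost to black-box selection by the information it leaks. The counting step behind Theorem 1 is the tournament argument of Barber et al. (2021), which Lei and Sudijono (2024) brought to synthetic control. What is new here is the paired design, which makes that argument applicable to a black box under an unknown, infinite-dimensional effect, and the transfer of the bound to all aspects.

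[4] The converse uses a finitely supported law known to an adversarial analyst, as in Hardt and Ullman (2014). Luo and Barber (2024) prove related limits for black-box tests. To my knowledge, the thresholds and their dependence on memory are new.

## 2 Setting & Assumptions

### 2.1 Cells & Shocks

Let $\mathcal X$ be the countable set of documents. An aspect is a function $g:\mathcal X\to[0,1]$. For a finite signed measure $\nu$, write $\nu g=\sum_x\nu(x)g(x)$.

There are $n$ *cases*. Case $n$ is the treated cell and cases $1,\dots,n-1$ are untreated placebo cells. Case $i$ has document distribution $G_i$ and a synthetic control $C_i$, which is a mixture of donor cells. No case serves as a donor. Let $P_0$ be the distribution that case $n$ would have had without treatment. The effect on aspect $g$ is

$$\tau_g=(G_n-P_0)g.$$

**Assumption ES** (Exchangeable shocks). *There are nonrandom finite signed measures $\nu_i,\nu_i',\theta$ and an exchangeable sequence of pairs of random signed measures $(\varepsilon_i,\varepsilon_i')_{i\le n}$ such that*

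$$G_i=\nu_i+\varepsilon_i+\theta\,\mathbf 1\{i=n\},\qquad C_i=\nu_i'+\varepsilon_i',\qquad P_0=\nu_n+\varepsilon_n .$$

Thus $\tau_g=\theta g$. The shocks may have any law compatible with these objects being probability distributions. The requirement that $\theta$ not depend on the shocks is substantive, and Section 4 shows that it cannot simply be removed.

Define the *imbalance* $b$ by

$$\beta_j=(\nu_n-\nu_n')-(\nu_j-\nu_j'),\qquad b=\max_{j<n}\sup_g|\beta_jg| .$$

This is the systematic error of a placebo comparison, and it is also present for pre-specified aspects. Two configurations satisfy Assumption ES whenever the effect is nonrandom.

*Unit placebos.* Suppose the untreated trajectories and pre-treatment samples of $n$ units are exchangeable given a separate donor pool. Fit each unit's weights by the same rule, such as minimum maximum mean discrepancy. We may take $\nu_i=\nu_i'=0$, so $b=0$. The weights may be estimated and the mixture model may be misspecified.

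*Time placebos.* Suppose unit $i$ has untreated distribution $H_{it}+e_{it}$ in period $t$, where the $H_{it}$ are nonrandom distributions and the treated unit $N$ satisfies $H_{Nt}=\sum_{i<N}w_iH_{it}$. Estimate weights $\hat w$ on one block of periods and condition on that block. Suppose the vectors $(e_{1t},\dots,e_{Nt})$ are then exchangeable over $n$ other periods, the last of which is treated. Taking these periods as cases gives $b\le\|\hat w-w\|_1$. Here the treated unit need not be randomly chosen, and common trends are unrestricted.

### 2.2 Corpora & Analysts

A corpus is a counting measure on $\mathcal X$. To combine corpora is to add them, so a combined corpus does not record where each document came from.

**Assumption PS** (Poisson sampling). *Given the distributions, the discovery corpora of $G_1,\dots,G_n,C_1,\dots,C_n$ are independent, and each contains a Poisson$(K)$ number of iid documents. We also allow $K=\infty$, meaning that each corpus is the distribution itself.*

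A *call* presents two corpora to the analyst, who returns an aspect. The analyst has a random seed independent of the shocks and documents.

- An analyst *with memory* answers each call by a measurable function of the seed and all inputs so far.
- A *memoryless* analyst answers each call by a measurable function of the seed and that call's input alone. The function may differ between calls.

These functions are otherwise arbitrary. They may depend on $\theta$ and on the law of the shocks. Independence of the seed does rule out outside knowledge of which realized shock hit the treated case. Separate LLM sessions with prompts fixed in advance are memoryless, as are separate human readers who do not communicate.

### 2.3 Why Splitting Documents Is Not Enough

Let $\theta=0$, $C_i=Q$, and $G_i=0.9\,Q+0.1\,\delta_{x_i}$. Here the local events $x_i$ are iid uniform on a large finite set outside the support of $Q$. Assumption ES holds with $b=0$.

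An analyst who compares $G_n$ with $C_n$ may well return the indicator of $x_n$. Its held-out effect estimate converges to $0.1$ and its standard error converges to zero. Scoring the placebos on this aspect appears to corroborate the finding, since their gaps are zero unless an event is repeated. Yet the true effect is zero.

## 3 Hypothesis Generation & Inference

### 3.1 Two Designs

In the **paired design**, we make one call for each $j<n$. Its first input combines the corpora of $G_n$ and $G_j$, and its second combines those of $C_n$ and $C_j$. Let $g_j$ be the answer. The same treated documents are used in every call.

In the **pooled design**, we make a single call. Its first input combines the corpora of all the $G_i$, and its second combines those of all the $C_i$. We set every $g_j$ equal to the answer.

For any aspect $h$, define

$$T_j(h)=G_n(g_j\wedge h)-C_n(g_j\vee h)-G_j(g_j\vee h)+C_jg_j, \tag{1}$$

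where $\wedge$ and $\vee$ denote the pointwise minimum and maximum. If $h=g_j$, this is the treated gap $(G_n-C_n)h$ minus the placebo gap $(G_j-C_j)h$. Otherwise it includes a charge for the documents on which $h$ and $g_j$ disagree. For $0\le k\le n-2$, let

$$L_k(h)=\text{the }(k+1)\text{th smallest of }T_1(h),\dots,T_{n-1}(h).$$

### 3.2 Simultaneous Coverage

**Theorem 1** (Finite-sample bounds for all aspects). *Suppose Assumptions ES and PS hold. Then*

$$\Pr\big(\tau_h\ge L_k(h)-b\ \text{ for every aspect }h\big)\ge1-\alpha_k$$

*in each of the following cases:*

*(a) the paired design, with $n$ even, any memoryless analyst, and $\alpha_k=(2k+1)/n$;*

*(b) the pooled design, with any analyst and $\alpha_k=(k+1)/n$.*

Swapping the shocks of cases $n$ and $j$ leaves $G_n+G_j$ and $C_n+C_j$ unchanged, whatever $\theta$ is. Each paired call therefore judges a fair match between two shocks. One match is weak evidence, but in a round-robin tournament at most $2k+1$ players can win all but $k$ of their matches.

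If $n$ is odd, one placebo can be dropped. Decreases in an aspect $h$ are bounded by applying the theorem to $1-h$.

The bound is informative when the sessions approximately agree with $h$, and taking $k>0$ allows $k$ of them to return something unrelated. If all return $h$, then

$$L_0(h)=(G_n-C_n)h-\max_{j<n}(G_j-C_j)h .$$

This is the ordinary placebo bound for a pre-specified aspect, with the same error probability $1/n$.

Agreement holds under a simple margin condition. Suppose that $K=\infty$, that $\nu_i=\nu_i'$ for all $i$, and that the analyst maximizes the difference in means over a class on which $|(\varepsilon_i-\varepsilon_i')g|\le\bar s$ for all $i$. Each paired call then maximizes an objective within $2\bar s$ of $\tau_g$. If one member of the class has an effect exceeding all others by more than $4\bar s$, every call returns it.

### 3.3 Feasible Bounds

Suppose that, conditional on everything above, we have independent evaluation samples of at least $K'$ iid documents from each case cell and donor cell. Let $\widehat L_k(h)$ be computed by replacing these cells with their empirical distributions in (1).

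**Corollary 1** (Feasible bound). *Under the conditions of Theorem 1, let $\hat h$ be chosen in any way that does not use the evaluation samples. For every $\delta\in(0,1)$,*

$$\Pr\Big(\tau_{\hat h}\ge\widehat L_k(\hat h)-b-\sqrt{3\log(n/\delta)/K'}\Big)\ge1-\alpha_k-\delta .$$

In choosing $\hat h$, the researcher may read the discovery corpora with their labels, inspect the $g_j$, and revise the aspect repeatedly. Only the calls that produce the $g_j$ must be insulated from this work.

## 4 The Price of Valid Discovery

Both designs dilute the treated corpus. At level $\alpha$, the pooled design dilutes it by a factor of at least $\lceil1/\alpha\rceil$. We now ask whether any other use of the analyst can do better.

### 4.1 Benchmark

Let $\mathcal X=\{1,\dots,d\}\times\{+,-\}$ and $\sigma=d^{-1/8}$. For $y\in\mathbb R^d$ with $\|y\|_\infty\le1/\sigma$, define a distribution and an aspect by

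$$Q_y(x,\pm)=\frac{1\pm\sigma y_x}{2d},\qquad g_y(x,\pm)=\frac{1\pm\sigma y_x}{2}.$$

Then

$$(Q_y-Q_0)g_u=s\,\frac{\langle y,u\rangle}{\sqrt d},\qquad s=\frac{\sigma^2}{2\sqrt d}. \tag{2}$$

Draw a *dictionary* $u_1,\dots,u_M$ and shocks $z_1,\dots,z_n$ independently from $\mathcal N(0,I_d)$. Replace by zero any vector with a coordinate exceeding $1/(2\sigma)$ in absolute value. For a fixed signal strength $\kappa>0$, set

$$\mu=\sqrt{2\kappa\log M},\qquad \vartheta=\frac{\mu}{\sqrt d}\,u_1,\qquad y_i=z_i+\vartheta\,\mathbf 1\{i=n\},$$

and let $G_i=Q_{y_i}$, $C_i=Q_0$, and $P_0=Q_{z_n}$. Given the dictionary, Assumption ES holds with $b=0$.

The shock to each dictionary aspect has standard deviation approximately $s$, and the effect on $g_{u_1}$ is approximately $\mu s$. The *benchmark analyst* returns the dictionary aspect with the largest difference in means between its two inputs. It breaks ties lexicographically in $u$, and returns the constant $1/2$ if the difference is zero for every possible $u$.

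A *protocol* observes all the $G_i$ and $C_i$ exactly, makes at most $q$ calls, and reports an aspect $h$ and a number $L$. It may randomize, choose its calls adaptively, submit any distributions as inputs, and report an aspect that the analyst never proposed. It knows all the parameters above but not the dictionary.

- Its **error** is the supremum of $\Pr(L>\tau_h)$ over all models on $\mathcal X$ satisfying Assumption ES with $b=0$, and over all analysts in a specified class.
- Its **power** is $\Pr(L\ge s)$ in the benchmark, with the benchmark analyst.

Since $\mu\to\infty$, the event $L\ge s$ asks the protocol to certify only a vanishing fraction of the effect on $g_{u_1}$.

**Assumption AR** (Asymptotic regime). *The level $\alpha\in(0,1)$, the even integer $n\ge1/\alpha$, and the non-integer $\kappa>0$ are fixed. As $d\to\infty$,*

$$\log d=o(\log M),\qquad \log M\le d^{1/8},\qquad q\ge n,\qquad \log q=o(\log M).$$

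### 4.2 The Power Envelope

**Theorem 2** (Exact limiting power). *Suppose Assumption AR holds. The supremum of power over protocols with error at most $\alpha$ converges to the following limits.*

*(a) If error is taken over memoryless analysts, the limit is $\alpha$ for $\kappa<2$ and $1$ for $\kappa>2$.*

*(b) If error is taken over analysts with memory, the limit is*

$$\min\big\{1,\ \alpha\max(1,\lfloor\kappa\rfloor)\big\}.$$

*(c) If error is also taken over models in which $\theta$ is an arbitrary function of the treated case's shock, the limit is $\alpha$ for every $\kappa$, for either class of analysts.*

*For $\kappa>2$, the paired design attains (a), and a randomized pooled design on $\min(\lfloor\kappa\rfloor,n)$ cases attains (b). The upper bounds continue to hold if error is taken only over iid shocks.*

Power $\alpha$ is available from a protocol that ignores the data. Below the threshold in (a), therefore, nothing improves on a coin toss in the limit, however large the fixed number of placebos.

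The converse rests on a geometric fact. Before the affected aspect has been revealed, a call can elicit it only if the input has squared correlation of at least about $1/\kappa$ with the treated cell. Distinct shocks are nearly orthogonal, so at most $\lfloor\kappa\rfloor$ of them can be that strongly correlated with one input. An analyst who knows the possible shocks can therefore narrow the treated one to a list of that length. It then returns a *decoy*, an aspect tailored to a shock on the list and indistinguishable from a real discovery.

When $\kappa<2$, the list has one member and the deception succeeds. When the list is longer, an analyst with memory guesses once and keeps its answers consistent with the guess. A memoryless analyst cannot be relied on to repeat a correct guess in the next call, and the paired design exploits this.

The same argument applies to the natural remedy of rerunning discovery on each placebo. Call the analyst on $(G_i,C_i)$ for every $i$, obtaining $h_i$, and report $h=h_n$ with

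$$L=(G_n-C_n)h_n-\max_{j<n}(G_j-C_j)h_j .$$

**Corollary 2** (Rerunning discovery on placebos). *Suppose Assumption AR holds and $1<\kappa<2$. This protocol has power tending to one, and its error over memoryless analysts also tends to one.*

With exchangeable cases and a common discovery rule, such reruns do give a valid test of the hypothesis that treatment changed nothing. They do not, for an arbitrary analyst, give a valid bound for the aspect that is reported.

## 5 Conclusion

Under exchangeable shocks and an effect that does not depend on them, a single treated cell supports finite-sample inference on aspects discovered by a black box. It suffices to mix the treated corpus with one placebo at a time and to reset the analyst between calls. In the benchmark, the cost of this design is the smallest possible, and an analyst that cannot be reset raises the required squared effect by a factor of $\lceil1/\alpha\rceil/2$.

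The results have limits. The error probability in Theorem 1 cannot be set below $1/n$, and with time placebos the imbalance $b$ must be bounded separately. The sampling margin in Corollary 1 is conservative in small cells. The constants in Theorem 2 are specific to its benchmark, and the analysts in its converse are adversarial, so a researcher willing to restrict the analyst's behavior may do better. How closely separate LLM sessions agree in applications is an empirical question that I have not studied.

## A Proofs for Section 3

Write $\rho_i=\varepsilon_i-\varepsilon_i'$.

### A.1 Useful Lemmas

**Lemma 1** (Symmetric representation). *Under Assumptions ES and PS, there are random elements $W_i$ containing $(\varepsilon_i,\varepsilon_i')$, and a conditioning variable, given which the $W_i$ are exchangeable and the following hold. In the paired design with a memoryless analyst, $g_j=\Phi_j(W_n,W_j)$ for a function $\Phi_j$ symmetric in its two arguments. In the pooled design, the answer is a symmetric function of $W_1,\dots,W_n$.*

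*Proof.* Let $\underline\varepsilon(x)$ be the essential infimum of $\varepsilon_i(x)$. By exchangeability it does not depend on $i$. Put $\lambda_i=\nu_i+\theta\mathbf 1\{i=n\}+\underline\varepsilon$. Since $G_i(x)\ge0$ almost surely, $\underline\varepsilon(x)$ is finite and $\lambda_i\ge0$. Since $\mathcal X$ is countable, almost surely

$$G_i=\lambda_i+(\varepsilon_i-\underline\varepsilon)$$

is a sum of two nonnegative measures, the first of which is nonrandom.

The corpus of $G_i$ is a Poisson process with intensity $KG_i$. By superposition we may represent it as $D_i+Z_i$, with conditionally independent Poisson components of intensities $K\lambda_i$ and $K(\varepsilon_i-\underline\varepsilon)$. If $K=\infty$, let $D_i$ and $Z_i$ be the two measures themselves. Represent the corpus of $C_i$ as $D_i'+Z_i'$ in the same way.

The variables $W_i=(\varepsilon_i,\varepsilon_i',Z_i,Z_i')$ are exchangeable. They are independent of $(D_i,D_i')_{i\le n}$ and the seed, on which we condition. The inputs to paired call $j$ are

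$$(D_n+D_j)+Z_n+Z_j\qquad\text{and}\qquad(D_n'+D_j')+Z_n'+Z_j' .$$

These are symmetric in $(W_n,W_j)$, and the answer depends on nothing else. The pooled inputs depend on the $W_i$ only through $\sum_iZ_i$ and $\sum_iZ_i'$. ∎

**Lemma 2** (Counting). *Let $N_n=\#\{j<n:(\rho_n-\rho_j)g_j\le0\}$. In both cases of Theorem 1, $\Pr(N_n\le k)\le\alpha_k$.*

*Proof.* Condition as in Lemma 1.

Consider first the paired design. Since $n$ is even, the edges of the complete graph on $\{1,\dots,n\}$ can be colored with $1,\dots,n-1$ so that each vertex meets each color once. Explicitly, take $\chi(n,j)=j$, and for distinct $i,l<n$ let $\chi(i,l)$ solve $2\chi\equiv i+l \pmod{n-1}$. Say that $i$ *beats* $l$ if

$$(\rho_i-\rho_l)\,\Phi_{\chi(i,l)}(W_i,W_l)>0 .$$

By symmetry of the $\Phi_j$, two vertices cannot beat each other. Let $N_i$ count the other vertices that $i$ does not beat. For $i=n$ this agrees with the statement.

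Fix $i$. Define a permutation $\pi$ by letting $\pi(n)=i$ and letting $\pi(j)$ be the vertex joined to $i$ by color $j$. Then $N_i$ is the function $N_n$ evaluated at $(W_{\pi(1)},\dots,W_{\pi(n)})$. Hence all the $N_i$ have the same law.

Let $I=\{i:N_i\le k\}$. Each edge within $I$ is a failure to win for at least one endpoint, so $|I|(|I|-1)/2\le k|I|$. Thus $|I|\le2k+1$, and

$$\Pr(N_n\le k)=\mathbb E|I|/n\le(2k+1)/n .$$

For the pooled design with answer $g$, let $N_i=\#\{l\ne i:\rho_lg\ge\rho_ig\}$ and define $I$ as before. The $N_i$ again have a common law. If $I$ is nonempty, its member with the smallest $\rho_ig$ has $N_i\ge|I|-1$. Thus $|I|\le k+1$. ∎

**Lemma 3** (Transfer between aspects). *Almost surely, for each $j<n$ with $(\rho_n-\rho_j)g_j\le0$, we have $T_j(h)\le\tau_h+b$ for every aspect $h$.*

*Proof.* Write $g=g_j$. From (1) and Assumption ES,

$$T_j(h)=(\theta+\beta_j+\rho_n-\rho_j)g-G_n(g-h)^+-(G_j+C_n)(h-g)^+ .$$

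We have $G_n\ge\theta$, because $P_0\ge0$. Moreover,

$$G_j+C_n+\theta+\beta_j=(\nu_n+\theta+\varepsilon_j)+(\nu_j'+\varepsilon_n').$$

By exchangeability, the two terms on the right have the laws of $G_n$ and $C_j$ respectively, so they are almost surely nonnegative. Therefore

$$T_j(h)\le(\theta+\beta_j)g-\theta(g-h)^++(\theta+\beta_j)(h-g)^+=\theta h+\beta_j(g\vee h)\le\tau_h+b .$$

The exceptional null set does not depend on $h$. ∎

### A.2 Proof of Theorem 1

By Lemma 2, with probability at least $1-\alpha_k$ there are $k+1$ indices satisfying the hypothesis of Lemma 3. On this event, for every $h$, at least $k+1$ of the $T_j(h)$ are at most $\tau_h+b$. Hence so is $L_k(h)$. ∎

### A.3 Proof of Corollary 1

Condition on everything except the evaluation samples. Each $\widehat T_j(\hat h)$ is a sum of independent terms, one per document, with total mean $T_j(\hat h)$.

The squared ranges of the terms from each of the two case cells sum to at most $1/K'$. Those from a donor cell with weights $w$ in $C_n$ and $w'$ in $C_j$ sum to at most $(w+w')^2/K'$. The total is at most $6/K'$. Hoeffding's inequality gives

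$$\Pr\big(\widehat T_j(\hat h)-T_j(\hat h)>\Delta\big)\le e^{-K'\Delta^2/3}.$$

Take $\Delta=\sqrt{3\log(n/\delta)/K'}$. By a union bound, $\widehat L_k(\hat h)\le L_k(\hat h)+\Delta$ with probability at least $1-\delta$. Now apply Theorem 1. ∎

## B Proofs for Section 4

### B.1 Notation

Write

$$t=\sqrt{2\log M},\qquad a=\frac{\mu^2}{d},\qquad \gamma=\frac{\sqrt a}{1+a},\qquad c=\frac1{\sqrt{1+a}} .$$

Then $\mu^2=\kappa t^2=O(d^{1/8})$, $a\to0$, and $\vartheta=\sqrt a\,u_1$.

A standard Gaussian vector has a coordinate exceeding $1/(2\sigma)$ in absolute value with probability at most $2d\exp(-d^{1/4}/8)$. This tends to zero even after multiplication by $M+d$. The replacement rule in the benchmark therefore changes probabilities by $o(1)$.

Suppose a call has inputs $P,P'$, normalized to be probability distributions. Then $(P-P')g_u$ is a positive multiple of $\langle v,u\rangle$, where

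$$v_x=(P-P')(x,+)-(P-P')(x,-).$$

Every analyst below returns $1/2$ when $v=0$, so we disregard such calls. We identify any other call with the corresponding unit vector $v$, and the answer $g_u$ with $u$. All maximizers break ties lexicographically.

### B.2 Proof of Theorem 2: Attainment

A protocol that reports a constant aspect, with $L=s$ with probability $\alpha$ and $L=-1$ otherwise, has error and power $\alpha$. This covers (c) and the cases $\kappa<2$.

Consider a call that combines the treated case with $m-1$ placebos, where $m<\kappa$. Its vector $v$ is proportional to $\vartheta+z$, where $z\sim\mathcal N(0,mI_d)$ is independent of the dictionary. We have

$$\|\vartheta+z\|^2=md\,(1+o_p(1)),\qquad\langle\vartheta+z,u_1\rangle=\mu\sqrt d\,(1+o_p(1)).$$

Thus $\langle v,u_1\rangle=t\sqrt{\kappa/m}\,(1+o_p(1))$. The other dictionary vectors are independent of $v$, so for each $\eta>0$,

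$$\Pr\Big(\max_{\ell\ge2}\langle v,u_\ell\rangle>(1+\eta)t\Big)\le M^{1-(1+\eta)^2}\to0 . \tag{3}$$

The call therefore returns $u_1$ with probability tending to one. When $g_j=g_{u_1}$, equation (2) gives

$$T_j(g_{u_1})=s\,\langle y_n-y_j,u_1\rangle/\sqrt d=\mu s\,(1+o_p(1)).$$

For (a) with $\kappa>2$, use the paired design, so that $m=2$. Report the answer $h$ to the first call and $L=L_0(h)$. The error is at most $1/n\le\alpha$ by Theorem 1. Since $n$ is fixed, the power tends to one.

For (b) with $\kappa>2$, apply the pooled design to $m=\min(\lfloor\kappa\rfloor,n)$ cases, including the treated one. Report its answer $h$, with $L=L_0(h)$ with probability $\min(1,\alpha m)$ and $L=-1$ otherwise. By Theorem 1 the error is at most $\min(1,\alpha m)/m\le\alpha$. The power tends to $\min(1,\alpha m)$, which equals $\min(1,\alpha\lfloor\kappa\rfloor)$ because $\alpha n\ge1$. ∎

### B.3 Proof of Theorem 2: Upper Bounds

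Fix a protocol. All $o(1)$ terms below are uniform over protocols. Put $B=\max(1,\lfloor\kappa\rfloor)$, and fix $\eta\in(0,1/4)$ so small that

$$\frac{(1+\eta)\kappa}{(1-4\eta)^2}<\lfloor\kappa\rfloor+1 . \tag{4}$$

**Step 1: A family of models with decoys.** Let $R=\lfloor d^{1/4}\rfloor$. Draw an *environment*

$$\omega=(u_1,\dots,u_M,\ \zeta_1,\dots,\zeta_R,\ \xi_1,\dots,\xi_R)$$

of independent standard Gaussian vectors. Set

$$\vartheta=\sqrt a\,u_1,\qquad p_r=\zeta_r+\vartheta,\qquad\tilde u_r=\gamma p_r+c\,\xi_r .$$

The vector $\tilde u_r$ is the decoy for shock $\zeta_r$. Since $\gamma^2(1+a)+c^2=1$ and $\gamma(1+a)=\sqrt a$, the jointly Gaussian pairs $(p_r,\tilde u_r)$ and $(p_r,u_1)$ have the same law.

Call $\omega$ *admissible* if all the $u_\ell$, $\zeta_r$ and $\tilde u_r$ have supremum norm at most $1/(2\sigma)$. This event has probability $1-o(1)$.

Draw $J_1,\dots,J_n$ iid uniform on $\{1,\dots,R\}$, and put $z_i=\zeta_{J_i}$. Define $y_i$, $G_i$, $C_i$ and $P_0$ as in the benchmark. For each fixed admissible $\omega$, this model has iid shocks and a nonrandom effect, and it satisfies Assumption ES with $b=0$. An analyst for this model may depend on $\omega$, but not on the $J_i$.

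The $J_i$ are distinct with probability at least $1-n^2/R$. We condition on distinct values, at a cost of $o(1)$, and write $J=J_n$. Then $y_n=p_J$.

**Step 2: The reference run.** Run the protocol on these data against the maximizer over $\{\tilde u_J,u_2,\dots,u_M\}$. This *reference run* is a device for the proof, since an analyst does not know $J$. It is a function of

$$V=(y_1,\dots,y_n,\ \tilde u_J,u_2,\dots,u_M,\ \text{the protocol's randomization}).$$

If some vector in $V$ has supremum norm above $1/\sigma$, define the run to make no calls and to report $(1/2,-1)$.

Averaged over $\omega$, the variable $V$ has exactly the law of its untruncated benchmark counterpart, with $\tilde u_J$ in the place of $u_1$. The reference output $(h,L)$ therefore satisfies

$$\Pr(L\ge s)=\text{power}+o(1). \tag{5}$$

Define $\xi_0$ by

$$u_1=\gamma p_J+c\,\xi_0 . \tag{6}$$

The vector $u_1-\gamma p_J$ is uncorrelated with $p_J$ and has covariance $c^2I_d$. It is also a function of $(u_1,\zeta_J)$ alone. Hence every $\xi_r$ with $r\in\{0,\dots,R\}\setminus\{J\}$ is standard Gaussian and independent of $V$.

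**Step 3: A likely event.** With probability $1-o(1)$, the environment is admissible and the following four statements hold:

1. $\max_{\ell\ge2}\langle v,u_\ell\rangle\ge(1-\eta)t$ for every unit vector $v$.
2. $\sum_{r\le R}\langle v,p_r\rangle^2\le(1+\eta)d$ for every unit vector $v$.
3. $|\langle v,\xi_r\rangle|\le\eta t$ for every call $v$ of the reference run and every $r\in\{0,\dots,R\}\setminus\{J\}$.
4. The reference output satisfies $\tau_h<s$.

For statement 1, take a $d^{-1/2}$-net of the unit sphere with at most $(3\sqrt d)^d$ points. At a fixed net point, each $u_\ell$ has inner product at least $(1-\eta/2)t$ with probability $M^{-(1-\eta/2)^2+o(1)}$. For large $d$, the probability that none of $u_2,\dots,u_M$ does is at most $\exp(-M^{\eta/2})$. A union bound over the net applies because $d\log d=M^{o(1)}$. Also, $\max_\ell\|u_\ell\|\le2\sqrt d$ with probability at least $1-Me^{-d/2}$. Passing from the net to an arbitrary unit vector then costs at most $2$, which is below $\eta t/2$ for large $d$.

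For statement 2, let $\Xi$ be the matrix with columns $\zeta_r$. The expected squared Frobenius norm of $\Xi^\top\Xi/d-I_R$ is $O(R^2/d)=o(1)$, so $\|\Xi\|_{\rm op}=\sqrt d\,(1+o_p(1))$. Adding $\vartheta$ to each column changes the operator norm by at most $\sqrt R\,\|\vartheta\|=O_p(\sqrt R\,\mu)=o_p(\sqrt d)$.

For statement 3, condition on $V$, which fixes all the calls. The failure probability is at most $2qRM^{-\eta^2}=o(1)$.

For statement 4, let $\bar h_x=h(x,+)-h(x,-)$. Then $\|\bar h\|\le\sqrt d$ and $\tau_h/s=\langle\vartheta,\bar h\rangle/(\sigma\sqrt d)$. By (6) and the independence of $\bar h$ and $\xi_0$,

$$|\langle\vartheta,\bar h\rangle|\le a\sqrt d\,\|p_J\|+\sqrt a\,|\langle\xi_0,\bar h\rangle|=O_p(\mu^2+\mu).$$

Thus $\tau_h/s=O_p(d^{-1/4})$.

Denote this likely event by $\mathcal E$.

**Step 4: An informative call narrows down the treated shock.** For a unit vector $v$, let $S(v)=S_1(v)\cup S_2(v)\subseteq\{1,\dots,R\}$, where

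$$S_1(v)=\{r:\langle v,\xi_r\rangle>\eta t\},$$

$$S_2(v)=\{r:\gamma\langle v,p_r\rangle\ge(1-4\eta)t\ \text{ and }\ \langle v,u_1\rangle\ge(1-3\eta)t\}.$$

This set depends only on $v$ and $\omega$, so an analyst can compute it. The part $S_1$ handles calls built from a decoy that has already been revealed. On $\mathcal E$, every call $v$ of the reference run has two properties.

*(A) If the reference answer is $\tilde u_J$, then $J\in S(v)$.*

By statement 1, $\langle v,\tilde u_J\rangle\ge(1-\eta)t$. If $J\notin S_1(v)$, it follows that $\gamma\langle v,p_J\rangle\ge(1-2\eta)t$. Equation (6) and statement 3 then give $\langle v,u_1\rangle\ge(1-3\eta)t$, so $J\in S_2(v)$.

*(B) If $S(v)$ is nonempty, then $J\in S(v)$ and $|S(v)|\le B$.*

By statement 3, $S_1(v)\subseteq\{J\}$, which proves the claim if $S_2(v)$ is empty. Otherwise $\langle v,u_1\rangle\ge(1-3\eta)t$. Equation (6) and statement 3 give $\gamma\langle v,p_J\rangle\ge(1-4\eta)t$, so $J\in S_2(v)=S(v)$. By statement 2 and $\gamma^2d\le\mu^2=\kappa t^2$,

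$$|S(v)|\,(1-4\eta)^2t^2\le\gamma^2(1+\eta)d\le(1+\eta)\kappa t^2 .$$

Now (4) gives $|S(v)|\le\lfloor\kappa\rfloor$.

**Step 5: Part (a).** Only $\kappa<2$ needs an upper bound, and then $B=1$. Let the analyst answer $v$ by maximizing over

$$\{u_2,\dots,u_M\}\cup\{\tilde u_r:r\in S(v)\}.$$

This analyst is memoryless. On $\mathcal E$, at each reference call, this set is contained in the reference dictionary by (B), and it contains the reference answer by (A). The two answers therefore agree. By induction over calls, the actual run coincides with the reference run.

On $\mathcal E\cap\{L\ge s\}$, the reported bound is false by statement 4. For each admissible $\omega$, the probability of a false bound is at most the protocol's error. Averaging over $\omega$ and using (5) gives

$$\text{power}\le\text{error}+o(1). \tag{7}$$

**Step 6: Part (b).** Give the analyst a seed $U$, uniform on $\{1,\dots,B\}$. As long as every call has had $S(v)=\varnothing$, it maximizes over $\{u_2,\dots,u_M\}$. At the first call with $S(v)\ne\varnothing$, it selects the $U$th smallest element $r$ of $S(v)$, or the smallest if there are fewer than $U$. For that call and all later ones, it maximizes over $\{\tilde u_r,u_2,\dots,u_M\}$.

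On $\mathcal E$, property (A) shows that the actual and reference runs agree until the selection is made, and throughout if it never is. The seed is independent of $\omega$, $J$ and the reference run. By (B), the selection therefore equals $J$ with conditional probability at least $1/B$, in which case the runs agree to the end. Arguing as in Step 5,

$$\text{power}\le B\cdot\text{error}+o(1).$$

**Step 7: Part (c).** In the environment, replace $u_1$ by independent standard Gaussian vectors $u^{(1)},\dots,u^{(R)}$, and include them in the definition of admissibility. Let the effect vector be $\sqrt a\,u^{(r)}$ when the treated shock is $\zeta_r$. Put $p_r=\zeta_r+\sqrt a\,u^{(r)}$, and define the decoys as before.

With $u_1:=u^{(J)}$, Step 2 and statements 1, 3 and 4 of Step 3 hold unchanged. The vectors $u^{(r)}$ with $r\ne J$ are independent of $V$. We may therefore also require in statement 3 that $|\langle v,u^{(r)}\rangle|\le\eta t$ for all reference calls and all $r\ne J$. Statement 2 is not needed. Define

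$$S(v)=\big\{r:\max\big(\langle v,\xi_r\rangle,\langle v,u^{(r)}\rangle\big)>\eta t\big\}.$$

On the likely event, $S(v)\subseteq\{J\}$ at every reference call. The proof of (A) still applies, because $1-3\eta>\eta$. The memoryless analyst of Step 5, with this $S(v)$, then yields (7) for every $\kappa$. Memoryless analysts are a subclass of analysts with memory, so the bound holds for both classes. ∎

### B.4 Proof of Corollary 2

Section B.2 with $m=1<\kappa$ shows that $h_n=g_{u_1}$ with probability tending to one. By (2), its gap is $\sqrt\kappa\,ts\,(1+o_p(1))$.

For $j<n$, the shock $z_j$ is independent of the whole dictionary and $\|z_j\|=\sqrt d\,(1+o_p(1))$. Equation (2) and the union bound in (3) show that the gap of $h_j$ is at most $ts\,(1+o_p(1))$.

Hence $L\ge(\sqrt\kappa-1-o_p(1))\,ts$, and the power tends to one. Since $\kappa<2$, inequality (7) shows that the error tends to one as well. ∎
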